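# Backlog Growth on the Boundary of the Capacity Region for Finite State Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four common definitions of queue stability give the same capacity region once a closure is taken. We ask what happens on the boundary of that region. We treat discrete time networks with finitely many control actions, driven by a finite irreducible Markov chain, without attribute constraints. We show that the least time average expected backlog achievable by a causal algorithm over $t$ slots is either bounded or grows like $\log t$, $\sqrt t$, or $t$. In the logarithmic case we find the exact leading constant. The drift-plus-penalty algorithm attains the optimal order in the three unbounded cases without knowing the network statistics. Finally, deciding whether such a network can be made rate stable takes polynomial time, while deciding whether it can be made strongly stable or steady state stable is coNP-complete. This hardness holds even for one server with Markov ON/OFF channels and constant arrivals.

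## I. Introduction

This paper studies queueing networks that are loaded exactly to capacity. Neely [1] compares rate stability, mean rate stability, steady state stability, and strong stability, and shows under mild assumptions that they lead to one closed capacity region $\Lambda$. He notes that the definitions disagree at the boundary point of a single queue: the two stronger ones typically fail there, apart from deterministic special cases. What replaces those special cases in a network, and how fast must backlog grow at the other boundary points?

We answer these questions for networks with finitely many states and actions. On the boundary, the optimal backlog is bounded, logarithmic, or of order $\sqrt t$, and we give a criterion for each case (Theorem 1). In the logarithmic case we identify the leading constant (Theorem 2). We then show that the algorithm of [1] has $O(\log t)$ backlog whenever any algorithm achieves $o(\sqrt t)$ (Theorem 3). Lastly, although the four definitions have the same capacity region, their stabilizability problems have different complexity unless P = NP (Theorem 4).

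As an example, let two queues each receive $1/2$ unit of data per slot, and let a unit rate server choose one queue whose channel is ON. Independently over slots, only channel 1 is ON with probability $p$, only channel 2 is ON with probability $p$, and otherwise both are ON. The load lies on the boundary of $\Lambda$ for every $p\le 1/2$. The optimal backlog is bounded if $p=0$ and has order $\sqrt t$ if $p=1/2$. For $0<p<1/2$ it is asymptotic to
$$\frac{\log t}{\log((1-p)/p)}.$$
The total offered work is deterministic here. However, a long run with only one channel ON empties that queue and idles the server. At full load the lost service is never recovered, and the resulting backlog acts as a safety stock against the next run.

For boundary points, the standard Lyapunov argument gives rate stability and an $O(\sqrt t)$ backlog bound [2][3]. The closest classification we know is that of Courcoubetis and Weber [4] for stochastic bin packing, where optimal waste is bounded, of order $\sqrt t$, or linear. The sum-of-squares packing rule can have logarithmic waste, but a modified rule removes it [5]. Our logarithm cannot be removed by any algorithm.

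Logarithmic safety stocks are familiar in heavy traffic control [6][7] and in utility-delay tradeoffs [8]. Logarithmic bounds on the *peak* backlog under positive spare capacity appear in [9]. Our exact constant is approached by applying the exponential rule [10] to queue deficits, in the spirit of the overflow optimality results in [11][12]. The first step of our logarithmic bound for drift-plus-penalty is a drift argument of the type used in [13][14].

The bounded case is related to multidimensional energy games, whose unknown initial credit problem is coNP-complete [15]. The idea of combining a typical-case policy with a safe fallback is used in [16]. The undecidability results of [17] concern a given policy, whereas we ask whether any stabilizing policy exists.

## II. Network Model

### A. Queues and Algorithms

The network state $\omega(t)$ is an irreducible, possibly periodic, Markov chain on a finite set $\Omega$, with transition matrix $P$ and stationary distribution $\pi$. For $f:\Omega\to\mathbb R$ write $\bar f=\sum_\omega\pi(\omega)f(\omega)$.

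On slot $t$ the controller chooses $\alpha(t)$ from a finite set $\mathcal A_{\omega(t)}$. The pair $(\alpha(t),\omega(t))$ determines arrivals $a_k(t)\ge0$ and real service values $b_k(t)$ for $K$ queues. The queues start empty and satisfy
$$Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+a_k(t).\tag{1}$$
Here $a_k(t)$ includes both exogenous and endogenous arrivals. Algorithms may be randomized, and are causal: $\alpha(t)$ depends only on $\omega(0),\dots,\omega(t)$ and independent randomness. Let $\mathcal F_t$ denote this information.

Write $d(\alpha,\omega)=a-b$ for the net input vector, and $d(t)=d(\alpha(t),\omega(t))$. Let $\ell_k(t)=\max[b_k(t)-Q_k(t),0]$ be the lost service. Then
$$Q(t+1)=Q(t)+d(t)+\ell(t),\tag{2}$$
and iterating (1) gives
$$Q_k(t)\le B+\max_{0\le s\le t}\sum_{\tau=s}^{t-1}d_k(\tau).\tag{3}$$
Throughout, $B$ is a positive constant that does not depend on time and may change between occurrences. Norms and distances are Euclidean.

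Following [1], a queue $Q_k(t)$ is:

- *rate stable* if $Q_k(t)/t\to0$ with probability 1;
- *mean rate stable* if $\mathbb E\{Q_k(t)\}/t\to0$;
- *steady state stable* if $\limsup_t\frac1t\sum_{\tau<t}\Pr[Q_k(\tau)>M]\to0$ as $M\to\infty$;
- *strongly stable* if $\limsup_t\frac1t\sum_{\tau<t}\mathbb E\{Q_k(\tau)\}<\infty$.

Define
$$\overline Q(t)=\frac1t\sum_{\tau=0}^{t-1}\sum_{k=1}^K\mathbb E\{Q_k(\tau)\}.$$
Let $\overline Q^*(t)$ be its infimum over all algorithms, including those designed for the horizon $t$.

### B. Bottlenecks

An *$\omega$-only policy* $p$ chooses action $\alpha$ with probability $p(\alpha|\omega)$. Let $\bar d(p)$ be its stationary mean net input. The policy is *feasible* if $\bar d(p)\le0$, and the network is *feasible* if such a policy exists. This is the condition $\lambda\in\Lambda$ of [1].

For $v\in\mathbb R^K$ define $\varphi_v(\omega)=\min_{\alpha\in\mathcal A_\omega}v\cdot d(\alpha,\omega)$. By separation, the network is feasible if and only if $\bar\varphi_v\le0$ for all $v\ge0$. By (2), every algorithm satisfies
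$$v\cdot Q(t)\ge\sum_{\tau=s}^{t-1}\varphi_v(\omega(\tau))\qquad\text{for }v\ge0,\ s\le t.\tag{4}$$

For a feasible network we use the following terms.

- An action is *usable* in state $\omega$ if some feasible policy gives it positive probability. Let $\psi_v(\omega)$ be the minimum of $v\cdot d(\alpha,\omega)$ over usable actions.
- Queue $k$ is *critical* if $\bar d_k(p)=0$ for every feasible $p$. Let $J$ be the set of critical queues. It is empty at interior points of $\Lambda$.
- The cone of *bottlenecks* is $\mathcal N=\{v\ge0:\bar\varphi_v=0\}$. Let $H$ be its linear span and $\Pi$ the orthogonal projection onto $H$.

Let $\mathbb R^J_+$ denote the non-negative vectors that vanish off $J$, and let $\mathcal V=\{v\in\mathbb R^K:v_k\ge0\text{ for }k\notin J\}$.

A *cycle* $C$ is a simple directed cycle of transitions with positive probability, possibly a self-loop. We identify it with its set of states, and write $1_C$ for its indicator vector.

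We use four standard facts.

**(F1)** (Poisson equation [18].) For each $f:\Omega\to\mathbb R$ there is a function $g$, depending linearly on $f$, with $g-Pg=f-\bar f$. Hence $|\mathbb E\sum_{\tau<n}f(\omega(\tau))-n\bar f|\le B\|f\|$ from every initial state. If $\bar f=0$ and $f$ has a nonzero sum on some cycle, then $n^{-1/2}\sum_{\tau<n}f(\omega(\tau))$ has a nondegenerate centered normal limit.

**(F2)** (Perron–Frobenius theory [18].) The spectral radius of the matrix $(e^{f(\omega)}P(\omega,\omega'))$ is a simple eigenvalue with a positive right eigenvector. The radius and the normalized eigenvector are smooth in $f$. The logarithm of the radius is convex in $f$, and equals $\bar f+O(\|f\|^2)$ near $f=0$.

**(F3)** (Hoffman [19].) The distance to the solution set of a fixed finite system of homogeneous linear inequalities is at most a constant times the largest violation.

**(F4)** (Hajek [20].) Suppose a non-negative adapted process $D(n)$ starts at zero, has uniformly bounded increments, and has conditional drift at most $-1$ above some fixed level. Then $\sup_n\mathbb E\{e^{\gamma D(n)}\}<\infty$ for some $\gamma>0$.

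**Lemma 1.** Suppose the network is feasible. Then:

(a) Some feasible policy $p^*$ uses every usable action and has $\bar d_k(p^*)<0$ for all $k\notin J$.

(b) Every $v\in\mathcal N$ vanishes off $J$, and $v\cdot d(\alpha,\omega)=\varphi_v(\omega)$ for all usable $\alpha$.

(c) Some $w\in\mathcal N$ has $w_k>0$ for all $k\in J$, and $w\cdot d(\alpha,\omega)>\varphi_w(\omega)$ for all unusable $\alpha$.

(d) There is a $\delta>0$ such that $\bar\varphi_v\le-\delta\operatorname{dist}(v,\mathcal N)$ for $v\ge0$, and $\bar\psi_v\le-\delta\operatorname{dist}(v,H)$ for $v\in\mathcal V$.

*Proof.* Part (a) follows by averaging finitely many feasible policies. Part (b) follows from $0=\bar\varphi_v\le v\cdot\bar d(p^*)\le0$.

For (c), let $U(p)$ be the stationary probability that $p$ takes an unusable action. The linear function $U(p)-\sum_{k\in J}\bar d_k(p)$ vanishes on all feasible policies. By linear programming duality, there is a $\mu\ge0$ such that this function is at most $\mu\cdot\bar d(p)$ for every $\omega$-only policy. Thus $w=\mu+1_J$ satisfies $w\cdot\bar d(p)\ge U(p)$ for all $p$. It follows that $\bar\varphi_w=0$ and that no minimizer of $w\cdot d(\cdot,\omega)$ is unusable.

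For (d), both functions are minima of finitely many linear functions. Comparison with $p^*$ shows that they are non-positive on the stated cones. The zero set of the first is $\mathcal N$. If $v\in\mathcal V$ and $\bar\psi_v=0$, then $v\cdot\bar d(p^*)\ge0$, so $v$ vanishes off $J$. For small $\epsilon>0$, parts (b) and (c) give $w+\epsilon v\ge0$ and $\varphi_{w+\epsilon v}=\varphi_w+\epsilon\psi_v$. Hence $w+\epsilon v\in\mathcal N$ and $v\in H$. Now apply (F3). ∎

We fix $p^*$ and $w$ as in the lemma.

### C. Quiet Networks and Servable Cycles

**Definition 1.** A feasible network is *quiet* if $\sum_{\omega\in C}\varphi_v(\omega)=0$ for every cycle $C$ and every $v\in\mathcal N$.

**Definition 2.** A cycle $C$ of a feasible network is *servable* if some $\omega$-only policy $p$ satisfies
$$\sum_{\omega\in C}\sum_\alpha p(\alpha|\omega)\,d_k(\alpha,\omega)\le0\qquad\text{for all }k\in J.$$

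By separation, $C$ is servable if and only if $\sum_{\omega\in C}\varphi_v(\omega)\le0$ for all $v\in\mathbb R_+^J$.

The vector $\pi$ is a strictly positive combination of all the vectors $1_C$. To see this, subtract a small multiple of every cycle from the circulation $\pi(\omega)P(\omega,\omega')$, and decompose the remainder into cycles. Consequently, if every cycle is servable then the network is quiet.

In a quiet network, wasted capacity accumulates monotonically. To express this, let $d^\circ(t)=d(t)$ if $\alpha(t)$ is usable. Otherwise let $d^\circ(t)$ be the net input of a fixed usable action for $\omega(t)$. Define
$$r(t)=d(t)-d^\circ(t)+\ell_J(t),$$
where $\ell_J$ is $\ell$ with the coordinates off $J$ set to zero.

**Lemma 2.** (Waste) Suppose the network is quiet. There is a function $h:\Omega\to H$ such that
$$\Pi d(\alpha,\omega)=h(\omega')-h(\omega)\tag{5}$$
whenever $\alpha$ is usable and $P(\omega,\omega')>0$. Define
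$$Y(t)=\Pi Q(t)-h(\omega(t)),\qquad W(t)=w\cdot Y(t),\qquad\Delta(t)=W(t+1)-W(t).$$
Under every algorithm, $|W(t)-w\cdot Q(t)|\le B$, and
$$Y(t+1)-Y(t)=\Pi r(t),\qquad\Delta(t)=w\cdot r(t)\ge0,\tag{6}$$
$$\|r(t)\|+\|\ell_J(t)\|+1\{\alpha(t)\text{ is unusable}\}\le B\Delta(t).\tag{7}$$

*Proof.* By Lemma 1(b), $\Pi d(\alpha,\omega)$ is the same for all usable $\alpha$. Quietness says that this vector sums to zero on each cycle, and hence on each closed walk. Summing it along walks from a fixed state therefore defines $h$.

Vectors in $H$ vanish off $J$, so $\Pi\ell=\Pi\ell_J$. Thus (2), (5), and $w\in H$ give the identities in (6) and the bound on $W(t)-w\cdot Q(t)$. Finally,
$$\Delta(t)=[w\cdot d(t)-\varphi_w(\omega(t))]+w\cdot\ell_J(t).$$
The bracket is zero for usable actions and is bounded away from zero for unusable ones. Since $w_k>0$ on $J$, this gives $\Delta(t)\ge0$ and (7). ∎

## III. The Four Growth Rates

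**Theorem 1.** (Growth Theorem) Every network of Section II falls into exactly one of the following cases.

(a) It is infeasible. Then $\overline Q^*(t)=\Theta(t)$.

(b) It is feasible but not quiet. Then $\overline Q^*(t)=\Theta(\sqrt t)$.

(c) It is quiet and some cycle is not servable. Then $\overline Q^*(t)=\Theta(\log t)$.

(d) It is feasible and every cycle is servable. Then some algorithm has $\sup_t\mathbb E\{Q_k(t)\}<\infty$ for all $k$.

In each case the upper bound is attained by an algorithm that does not depend on the horizon.

*Proof.* In case (a), take $v\ge0$ with $\bar\varphi_v>0$, and use (4) and (F1). The upper bound holds because arrivals are bounded.

In case (b), some $v\in\mathcal N$ has a nonzero cycle sum. By (4) and (F1),
$$\liminf_{t\to\infty}\Pr[v\cdot Q(t)\ge\sqrt t]>0\tag{8}$$
uniformly over algorithms. This gives the lower bound. The upper bound is Theorem 3(a).

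Case (c) follows from Theorem 2. Case (d) is proven in Appendix A. ∎

**Corollary 1.** All queues can be made rate stable, or mean rate stable, if and only if the network is feasible. All queues can be made steady state stable, or strongly stable, if and only if case (d) holds.

*Proof.* By [1, Theorem 2], a queue whose bounded arrival and service processes have almost sure time averages $a_{av}\le b_{av}$ is rate stable and mean rate stable. This applies to every queue under a feasible $\omega$-only policy. In case (a), (4) rules out all four forms of stability.

Strong stability implies steady state stability by Markov's inequality, so it remains to rule out steady state stability in cases (b) and (c). In case (b) this follows from (8).

In case (c), choose $v\in\mathbb R^J_+$ and $C$ with $\sum_{\omega\in C}\varphi_v(\omega)>0$. With probability 1 the chain makes arbitrarily many consecutive trips around $C$. By (4), $v\cdot Q(t)$ is unbounded, and hence so is $W(t)$. Since $W(t)$ is non-decreasing, $w\cdot Q(t)\to\infty$ with probability 1. ∎

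## IV. The Logarithmic Constant

Assume the network is quiet. Let $\rho(v)$ be the spectral radius of the matrix $(e^{\psi_v(\omega)}P(\omega,\omega'))$.

For $u\in\mathbb R^J_+$, the quantity $\psi_{-u}(\omega)$ is the least amount by which $u\cdot Q$ can fall in state $\omega$ if nothing is wasted. When $\rho(-u)>1$, forced falls of size $\log t$ occur within about $t$ slots. This motivates the *safety stock region*
$$\mathcal X=\{x\in\mathbb R^J_+:\ u\cdot x\ge1\text{ for all }u\in\mathbb R^J_+\text{ with }\rho(-u)>1\}.$$
This set is closed and convex. Define
$$c^*=\min_{x\in\mathcal X}\sum_kx_k.$$

**Theorem 2.** (Safety Stock Theorem) Suppose the network is quiet. Then $\mathcal X$ is non-empty, $c^*>0$ in case (c) of Theorem 1, and:

(a) $\liminf_{t\to\infty}\overline Q^*(t)/\log t\ge c^*$.

(b) For every $x\in\mathcal X$ and $\epsilon>0$, some algorithm (designed using $P$) has $\mathbb E\{Q_k(t)\}\le(x_k+\epsilon)\log t+O(1)$ for $k\in J$, and $\mathbb E\{Q_k(t)\}=O(1)$ for $k\notin J$.

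Therefore $\overline Q^*(t)/\log t\to c^*$.

Before the proof, we record a property of $\rho$.

**Lemma 3.** In a quiet network, $\rho=1$ on $H$. Further, there is an $\epsilon_0>0$ such that $\rho(v)<1$ whenever $v\in\mathcal V$ and $0<\operatorname{dist}(v,H)\le\epsilon_0$.

*Proof.* By (5), adding $v'\in H$ to $v$ multiplies entry $(\omega,\omega')$ of the matrix by $e^{v'\cdot h(\omega')-v'\cdot h(\omega)}$. This is a similarity transformation, so $\rho(v)=\rho(v-\Pi v)$. If $v\in\mathcal V$, then also $v-\Pi v\in\mathcal V$. For $v$ near $H$, Lemma 1(d) and (F2) give
$$\log\rho(v)\le-\delta\operatorname{dist}(v,H)+B\operatorname{dist}(v,H)^2,$$
which proves the result. ∎

*Proof.* (Theorem 2) By Lemma 3, every $u$ that constrains $\mathcal X$ has $\|u\|>\epsilon_0$. Hence $1_J/\epsilon_0\in\mathcal X$.

In case (c), choose $v\in\mathbb R_+^J$ and $C$ with $\sum_{\omega\in C}\varphi_v(\omega)>0$. Take $s$ large enough that $u=sw-v\ge0$. Then $\psi_{-u}\ge\varphi_v-s\varphi_w$, so $\psi_{-u}$ has a positive sum on $C$. The spectral radius is at least the geometric mean of the matrix entries along $C$. Thus $\rho(-\theta u)>1$ for large $\theta$, so $0\notin\mathcal X$ and $c^*>0$.

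Parts (a) and (b) are proven in Appendices B and C. ∎

### A. One Server with ON/OFF Channels

Consider the server allocation model of [21], with constant fluid arrivals $\lambda_k$ that sum to 1. Let $\omega(t)$ be the non-empty set of ON queues, i.i.d. over slots. An action offers one unit of service to one ON queue. Assume that the all-ON state has positive probability and that some feasible policy uses every action.

Every action has $\sum_kd_k=0$, so all queues are critical. Lemma 1(b) shows that every bottleneck has equal coordinates, so the network is quiet. Further,
$$\rho(-u)=\mathbb E\Big\{\exp\Big(\min_{k\in\omega}u_k-u\cdot\lambda\Big)\Big\}.$$
For a set $I$ of queues, define $\theta_I=\sup\{\theta\ge0:\rho(-\theta1_I)\le1\}\in(0,\infty]$. Then
$$\mathcal X=\Big\{x\ge0:\sum_{k\in I}x_k\ge1/\theta_I\text{ for all }I\Big\}.\tag{9}$$

The inequalities in (9) are clearly necessary. For sufficiency, write $u=\sum_js_j1_{I_j}$ with nested sets $I_j$ and $s_j\ge0$. The exponent above is linear on the cone generated by these indicators, so $\rho(-u)$ is convex there. If $x$ satisfies (9) and $u\cdot x<1$, then $\sum_js_j/\theta_{I_j}<1$. Hence $u$ is a convex combination of $0$ and vectors $\theta_j1_{I_j}$ with finite $\theta_j\le\theta_{I_j}$. This gives $\rho(-u)\le1$, as required.

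For the example in the introduction, $\theta_{\{1\}}=\theta_{\{2\}}=2\log((1-p)/p)$ and $\theta_{\{1,2\}}=\infty$. This yields the constant stated there.

## V. The Drift-Plus-Penalty Algorithm

Consider any algorithm that satisfies, for some constant $C_0\ge0$ and all $t$,
$$Q(t)\cdot d(t)\le\min_{\alpha\in\mathcal A_{\omega(t)}}Q(t)\cdot d(\alpha,\omega(t))+C_0.\tag{10}$$
The case $C_0=0$ is max-weight scheduling. Penalties are bounded in a finite model, so (10) also covers the drift-plus-penalty algorithm of [1] for every fixed $V$. These algorithms do not use $P$.

**Theorem 3.** Suppose the algorithm satisfies (10).

(a) If the network is feasible, then $\mathbb E\{\|Q(t)\|\}=O(\sqrt t)$.

(b) If the network is quiet, then $\mathbb E\{\|Q(t)\|\}=O(\log t)$.

Hence the algorithm has the optimal order in cases (a), (b), and (c) of Theorem 1.

*Proof.* See Appendix D. ∎

Part (a) is the Markov version of the usual bound. Part (b) shows that the same algorithm builds adequate safety stocks without being told which queues are critical.

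## VI. The Complexity of Stabilizability

Here a network is specified by explicit rational tables for $P$, $a$, and $b$.

**Theorem 4.** (a) Feasibility and quietness can be decided in polynomial time. In particular, so can the existence of an algorithm that makes all queues rate stable or mean rate stable.

(b) Deciding whether all queues can be made strongly stable, or steady state stable, is coNP-complete. It remains coNP-hard for quiet networks consisting of one server with Markov ON/OFF channels and constant arrivals.

*Proof.* Feasibility, the set $J$, and the usable actions are found by linear programming. By Lemma 1(b) and (d), $H$ consists of the vectors $v$ that vanish off $J$ and make $v\cdot d(\alpha,\omega)$ constant over the usable actions of each state. Quietness is then the solvability of the linear system (5). This proves (a).

By Corollary 1, a feasible network fails to be strongly stabilizable exactly when some cycle is not servable. A given cycle can be checked by linear programming, so the problem is in coNP.

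For hardness, take a graph with $n$ vertices and $m$ edges, and an integer $s$ with $1\le s<\min[n,m]$. Deciding whether every vertex cover has at least $s$ vertices is coNP-complete [22]. Let $L=n+m-s$. Give each vertex a queue with arrivals $1/L$ per slot, and add a queue 0 with arrivals $(m-s)/L$ per slot. The server offers one unit to one ON queue.

The chain moves cyclically through $L$ layers, choosing its state in each layer independently.

- Each edge $\{i,j\}$ has a layer with three states. The ON set is $\{0,i\}$ or $\{0,j\}$, each with probability $1/(4L)$. Otherwise all queues are ON.
- Each of the other $n-s$ layers has a single all-ON state.

The restricted states have total stationary probability at most $1/(2L)$. Serve queue 0 in those states, and divide the all-ON slots in proportion to the remaining needs, all of which are positive. This policy is feasible and uses every action in the all-ON states. As in Section IV-A, all queues are critical and the network is quiet.

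Every cycle visits each layer exactly once, because there is a layer with a single state. A cycle is servable when its $L$ slots can be divided, possibly fractionally, so that each vertex queue gets one slot and queue 0 gets $m-s$.

Suppose some vertex cover $U$ has $|U|<s$. In each edge layer, choose a restricted state whose endpoint is in $U$. The vertices outside $U$ number more than $n-s$, but are ON during only $n-s$ slots. This cycle is not servable.

Conversely, suppose every cover has at least $s$ vertices. Given a cycle, select an ON endpoint in each edge layer. These endpoints form a cover, so $s$ edge slots can be assigned to distinct vertices. Assign the other $m-s$ edge slots to queue 0, and the remaining $n-s$ slots to the remaining vertices. Thus every cycle is servable. ∎

## VII. Counter-Examples

### A. Max-Weight Need Not Be Stable in Case (d)

Let $\omega(t)$ be i.i.d., equal to 1 with probability $1/3$ and 0 otherwise. For $\alpha\in\{0,1\}$ let
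$$a_1=\alpha,\qquad b_1=0,\qquad a_2=\omega,\qquad b_2=1-\omega+\alpha.$$
Always choosing $\alpha=0$ makes both queues strongly stable. Max-weight chooses $\alpha=1$ whenever $Q_2>Q_1$. If the non-decreasing process $Q_1(t)$ stayed bounded, then eventually $\alpha(t)=0$, and a long run of arrivals would push $Q_2$ above $Q_1$ again. Hence $Q_1(t)\to\infty$ with probability 1. Theorem 3 therefore cannot be strengthened to give bounded backlog in case (d).

### B. Infinite Action Sets Allow Other Rates

Fix $\kappa>1$. Let $\omega(t)$ be i.i.d. uniform on $\{-1,1\}$. For $\alpha\in[0,1]$ let
$$a_1=1+\omega,\qquad b_1=1+\alpha,\qquad a_2=\alpha^\kappa,\qquad b_2=0.$$
We show that $\overline Q^*(T)=\Theta(R)$, where $R=T^{1/(\kappa+1)}$.

The constant action $1/R$ gives $Q_2(t)\le R$ for $t\le T$. It also gives $\mathbb E\{Q_1(t)\}=O(R)$, by (3) and Kingman's bound $\sigma^2/(2\mu)$ for the mean maximum of a random walk with drift $-\mu$ and variance $\sigma^2$ [18].

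For the lower bound, let $\bar\alpha$ be the average of $\mathbb E\{\alpha(t)\}$ over the first half of the horizon. If $\bar\alpha\ge1/R$, Jensen's inequality gives $\mathbb E\{Q_2(t)\}=\Omega(R)$ throughout the second half. Otherwise let $n=\lfloor\epsilon R^2\rfloor=o(T)$. For $t\ge n$, (2) and the central limit theorem give
$$\mathbb E\{Q_1(t)\}\ge\sqrt n/B-\sum_{\tau=t-n}^{t-1}\mathbb E\{\alpha(\tau)\}.$$
Averaging over the first half gives at least $(\sqrt\epsilon/B-\epsilon-o(1))R$, which is $\Omega(R)$ for small $\epsilon$. Thus every exponent in $(0,1/2)$ occurs.

## VIII. Exercises

No proof in this paper depends on these exercises.

**Exercise 1.** For i.i.d. states, show that Definitions 1 and 2 need only be checked on self-loops. Conclude that the problem in Theorem 4(b) can then be solved in polynomial time.

**Exercise 2.** Use (9) to compute $c^*$ for the example in the introduction when the two restricted states have different probabilities $p_1,p_2\in(0,1/2)$.

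## Appendix A — Proof of Theorem 1(d)

The algorithm plans each frame after seeing it, and carries out the plan with bounded error.

Let $\mathcal C\subset\mathbb R^\Omega$ be the cone generated by the vectors $1_C$. By Section II-C, $\pi$ is in its relative interior. An *allocation* of $\nu\in\mathcal C$ is an array $A(\alpha,\omega)\ge0$ with $\sum_\alpha A(\alpha,\omega)=\nu(\omega)$. Its net input is $\sum_{\alpha,\omega}A(\alpha,\omega)d(\alpha,\omega)$. Because all cycles are servable, every $\nu\in\mathcal C$ has a *safe* allocation, meaning one whose net input is non-positive on $J$.

Erase cycles from the path of $\omega(t)$ as they close. The unerased path contains each state at most once. Divide time into frames of $M$ slots, and let $\nu_i\in\mathcal C$ be the sum of the indicators of the cycles erased during frame $i$. Each coordinate of $\nu_i$ differs by at most 1 from the number of visits to that state in the frame.

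Fix $\epsilon\in(0,1)$, and call frame $i$ *typical* if $\nu_i-(1-\epsilon)M\pi\in\mathcal C$. The vector $\nu_i/M$ lies in the span of $\mathcal C$, and $\epsilon\pi$ is in the relative interior of $\mathcal C$. By the ergodic theorem, the conditional probability that a frame is typical therefore tends to 1 as $M\to\infty$, uniformly over earlier frames.

For a typical frame, allocate $(1-\epsilon)M\pi$ according to $p^*$, and allocate the rest safely. For any other frame, allocate all of $\nu_i$ safely. Let $S_i$ be the resulting net input. Then $S_{i,k}\le0$ for $k\in J$. For $k\notin J$ we always have $|S_{i,k}|\le BM$, and in a typical frame
$$S_{i,k}\le(1-\epsilon)M\bar d_k(p^*)+B(\epsilon M+|\Omega|),$$
where $B$ does not depend on $\epsilon$ or $M$. Choose $\epsilon$ small and then $M$ large. For every $k\notin J$, the conditional mean of $S_{i,k}$ given earlier frames is then at most $-1$.

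Define the *credit* of $(\alpha,\omega)$ as its total allocation in completed frames, minus the number of times it has been used. In state $\omega$, the algorithm takes an action with the largest credit. The credits of each state always sum to a number in $[-M-1,0]$. Hence no credit falls below $-M-2$, and so all credits are also bounded above.

It follows that $\sum_{\tau<t}d(\tau)$ is within a constant of $\sum_{i<n}S_i$, where $n=\lfloor t/M\rfloor$. By (3),
$$Q_k(t)\le B+\max_{0\le j\le n}\sum_{i=n-j}^{n-1}S_{i,k}.$$
This is bounded for $k\in J$. For $k\notin J$, the Azuma–Hoeffding inequality gives a $\gamma>0$ with
$$\Pr\Big[\sum_{i=n-j}^{n-1}S_{i,k}>y\Big]\le e^{-\gamma(y+j)}\qquad\text{for }y\ge0,\ 1\le j\le n.$$
Summing over $j$ and integrating over $y$ bounds $\mathbb E\{Q_k(t)\}$ uniformly in $t$. ∎

## Appendix B — Proof of Theorem 2(a)

We begin with a standard exponential martingale estimate.

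**Lemma 4.** If $\rho(v)>1$, there is a constant $B$ such that, for every initial state and every $y\ge1$,
$$\Pr\Big[\max_{n\le By}\sum_{\tau<n}\psi_v(\omega(\tau))\ge y\Big]\ge e^{-y}/B.$$

*Proof.* Let $F_n$ denote the sum, and let $\xi$ be the positive right eigenvector from (F2). Then $\rho(v)^{-n}e^{F_n}\xi(\omega(n))$ is a martingale. Let $\sigma$ be the first $n$ with $F_n\ge y$. Stopping at $\min[\sigma,m]$ gives
$$\frac{\min\xi}{\max\xi}\le e^{y+\max\psi_v}\Pr[\sigma\le m]+\rho(v)^{-m}e^y.$$
Choose $m=O(y)$ so that the last term is at most half of the left side. ∎

We now prove part (a). Assume $c^*>0$, and fix $c\in(0,c^*)$. The compact set $\{x\in\mathbb R^J_+:\sum_kx_k\le c\}$ is disjoint from $\mathcal X$. Hence there are a finite set $\mathcal U$ of vectors $u\in\mathbb R_+^J$ with $\rho(-u)>1$, and an $\epsilon\in(0,1)$, such that
$$\min_{u\in\mathcal U}u\cdot x\le1-\epsilon$$
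on that compact set. We may take $\epsilon$ arbitrarily small.

Fix a large horizon $T$ and any algorithm. All constants below are independent of the algorithm. For $u\in\mathcal U$, (2) and (7) give
$$u\cdot[Q(\tau+1)-Q(\tau)]=u\cdot d^\circ(\tau)+u\cdot r(\tau)\le-\psi_{-u}(\omega(\tau))+B\Delta(\tau).$$
Summing, and using $u\cdot Q(t+n)\ge0$, gives
$$B[W(t+n)-W(t)]\ge\sum_{\tau=t}^{t+n-1}\psi_{-u}(\omega(\tau))-u\cdot Q(t).\tag{11}$$

Let $E_t$ be the event that $\sum_kQ_k(t)\le c\log T$. On $E_t$, choose $u\in\mathcal U$ with $u\cdot Q(t)\le(1-\epsilon)\log T$. By causality, this choice is $\mathcal F_t$-measurable. Apply Lemma 4 conditionally on $\mathcal F_t$, with $y=1+(1-\epsilon)\log T$. Since $W$ is non-decreasing, (11) shows that for some deterministic $m=O(\log T)$,
$$\mathbb E\{W(t+m)-W(t)\}\ge T^{\epsilon-1}\Pr[E_t]/B.$$
Let $T'=\lfloor(1-\epsilon)T\rfloor$. Summing over $t$ gives
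$$\sum_{t=0}^{T'-m}\Pr[E_t]\le BT^{1-\epsilon}m\,\mathbb E\{W(T')-W(0)\}.\tag{12}$$

Suppose $\overline Q(T)\le c\log T$. We have $W(T')\le W(t)\le w\cdot Q(t)+B$ for each of the at least $\epsilon T$ slots with $T'\le t<T$. Hence $\mathbb E\{W(T')\}=O(\log T)$, and the right side of (12) is $O(T^{1-\epsilon}\log^2T)=o(T)$. Therefore
$$\overline Q(T)\ge(1-\epsilon-o(1))\,c\log T.$$
This also holds trivially if $\overline Q(T)>c\log T$. Let $T\to\infty$, then $\epsilon\to0$, and then $c\to c^*$. ∎

## Appendix C — Proof of Theorem 2(b)

Increasing the critical coordinates of $x$ keeps it in $\mathcal X$, so assume $x_k>0$ for all $k\in J$. Fix $\theta\in(0,1)$. It suffices to prove the bound with coefficients $x_k/\theta$.

*Step 1: Choice of weights.* Let $1_k$ be the $k$th unit vector. For $\beta>0$ define
$$g_k=-1_k/x_k\quad(k\in J),\qquad g_k=\beta1_k\quad(k\notin J).$$
Let $\Gamma\subset\mathcal V$ be the convex hull of these vectors. We claim that for small $\beta$,
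$$\rho(\theta v)<1\qquad\text{for all }v\in\Gamma\setminus H.\tag{13}$$

First take $u\in\mathbb R^J_+\setminus H$ with $u\cdot x\le1$. The definition of $\mathcal X$ gives $\rho(-su)\le1$ for $0\le s<1$, and Lemma 3 gives strict inequality for small $s>0$. Since $\log\rho(-su)$ is convex in $s\ge0$, we get $\rho(-\theta u)<1$.

Every $v\in\Gamma$ is within distance $\beta$ of a vector $-u$ with $u\in\mathbb R^J_+$ and $u\cdot x\le1$. If $\operatorname{dist}(u,H)\le\epsilon_0/2$ and $\beta\le\epsilon_0/2$, then (13) follows from Lemma 3. The vectors $u$ with $\operatorname{dist}(u,H)\ge\epsilon_0/2$ form a compact set on which $\rho(-\theta u)<1$. For these, (13) follows by uniform continuity once $\beta$ is small. Fix such a $\beta$.

*Step 2: The algorithm.* Define $Z_k(t)=\sum_{\tau<t}d_k(\tau)$ for $k\in J$, and $Z_k(t)=Q_k(t)$ for $k\notin J$. For $\eta>0$ let
$$m(z)=\max_kg_k\cdot z,\qquad G(z)=\frac1\eta\log\sum_ke^{\eta g_k\cdot z},\qquad v(t)=\nabla G(Z(t))\in\Gamma.$$
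On slot $t$, choose a usable action that minimizes $v(t)\cdot d(\alpha,\omega(t))$.

In Steps 2 and 3, the constants $B$ and $B_1$ do not depend on $\eta$. The Hessian of $G$ has norm at most $B\eta$, and
$$m(z)\le G(z)\le m(z)+\frac{\log K}\eta,\qquad\nabla G(z)\cdot z\ge m(z)-\frac{\log K}\eta.\tag{14}$$

Only usable actions are taken, so (5) shows that $\Pi Z(t)$ is bounded. In particular, $w\cdot Z(t)$ is bounded. We also have $Z_k\ge-x_km(Z)$ on $J$, and $0\le Z_k\le m(Z)/\beta$ off $J$. Since $w_k>0$ on $J$, it follows that
$$\|Z(t)\|\le B_1\max[m(Z(t)),1].\tag{15}$$

*Step 3: Exponential drift.* Write $m=m(Z(t))$. Suppose $m\ge R$, where $R$ is a sufficiently large threshold that may depend on $\eta$. By (14) and (15),
$$m/2\le v(t)\cdot Z(t)\le B_1m\operatorname{dist}(v(t),H)+B.$$
Thus $v(t)$ lies in the compact set $\{v\in\Gamma:\operatorname{dist}(v,H)\ge1/(4B_1)\}$, which does not depend on $\eta$. By (13), there is a $\gamma>0$, independent of $\eta$, such that $\rho(\theta v(t))\le e^{-3\gamma}$.

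If $k\notin J$ and $\ell_k(t)>0$, then $Q_k(t)\le B$. In that case $v_k(t)\le\beta e^{\eta(B-m)}\le\eta$ for large $R$. Taylor's theorem now gives
$$G(Z(t+1))-G(Z(t))\le\psi_{v(t)}(\omega(t))+B\eta.\tag{16}$$

Let $\xi_v$ be the normalized positive right eigenvector for $\rho(\theta v)$. It is uniformly continuous and bounded away from zero on $\Gamma$. Define
$$\Phi(t)=e^{\theta G(Z(t))}\,\xi_{v(t)}(\omega(t)).$$
Since $\|v(t+1)-v(t)\|\le B\eta$, we can fix $\eta$ so small that $\xi_{v(t+1)}\le e^\gamma\xi_{v(t)}$ entrywise and the error term in (16) is at most $\gamma$. The eigenvector equation then gives, whenever $m\ge R$,
$$\mathbb E\{\Phi(t+1)\mid\mathcal F_t\}\le e^{2\gamma}\rho(\theta v(t))\Phi(t)\le e^{-\gamma}\Phi(t).$$
When $m<R$, the value $\Phi(t+1)$ is bounded by a constant. Therefore
$$\sup_t\mathbb E\{e^{\theta m(Z(t))}\}<\infty.\tag{17}$$

*Step 4: Backlog.* By (15) and (17), $\mathbb E\{\|Z(t)\|\}=O(1)$. This proves the claim for $k\notin J$. For $k\in J$, (3) gives
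$$Q_k(t)\le B+Z_k(t)+x_k\max_{s\le t}m(Z(s)).$$
By Jensen's inequality and (17),
$$\mathbb E\Big\{\max_{s\le t}m(Z(s))\Big\}\le\frac1\theta\log\sum_{s\le t}\mathbb E\{e^{\theta m(Z(s))}\}\le\frac{\log t}\theta+O(1).$$
This proves the result. ∎

## Appendix D — Proof of Theorem 3

For any $v\ge0$ we have $v\cdot\ell(t)\ge0$ and $v\cdot d(t)\ge\varphi_v(\omega(t))$. Also $Q(t)\cdot\ell(t)\le B$, because $\ell_k(t)>0$ only when $Q_k(t)<b_k(t)$. Squaring (2) and using (10) gives
$$\|Q(t+1)-v\|^2-\|Q(t)-v\|^2\le2\varphi_{Q(t)}(\omega(t))-2\varphi_v(\omega(t))+B,\tag{18}$$
where $B$ does not depend on $v$.

*Part (a).* Let $g_q$ be the solution of $g_q-Pg_q=\varphi_q-\bar\varphi_q$ given by (F1). It is Lipschitz in $q$, and $g_0=0$. By (18) with $v=0$, the process
$$\|Q(t)\|^2+2g_{Q(t)}(\omega(t))$$
has conditional drift at most $2\bar\varphi_{Q(t)}+B\le B$. It is also at least $\|Q(t)\|^2/2-B$. Hence $\mathbb E\{\|Q(t)\|^2\}=O(t)$.

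*Part (b).* We first bound $D(t)=\operatorname{dist}(Q(t),\mathcal N)$. Fix $t$, let $q=Q(t)$, and let $v$ be the nearest point of $\mathcal N$ to $q$. Queue increments are bounded, so summing (18) over $M$ slots gives
$$D(t+M)^2\le D(t)^2+2\sum_{\tau=t}^{t+M-1}(\varphi_q-\varphi_v)(\omega(\tau))+BM^2.$$
The function $\varphi_q-\varphi_v$ has norm at most $BD(t)$. By Lemma 1(d), its stationary mean is at most $-\delta D(t)$. Thus (F1) gives
$$\mathbb E\{D(t+M)^2\mid\mathcal F_t\}\le D(t)^2-2(\delta M-B)D(t)+BM^2,$$
with $B$ independent of $M$. Fix $M$ so that $\delta M-B\ge2$. For large $D(t)$, the right side is at most $(D(t)-1)^2$, and so $\mathbb E\{D(t+M)\mid\mathcal F_t\}\le D(t)-1$.

Apply (F4) at multiples of $M$. Since $D$ has bounded increments, $\sup_t\mathbb E\{e^{\gamma D(t)}\}<\infty$ for some $\gamma>0$. As in Step 4 of Appendix C,
$$\mathbb E\Big\{\max_{\tau\le t}D(\tau)\Big\}=O(\log t).\tag{19}$$

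We now show that, on every sample path, the whole backlog is controlled by this maximum. By (10) and (7),
$$Q(\tau)\cdot r(\tau)\le C_01\{\alpha(\tau)\text{ is unusable}\}+B\|\ell_J(\tau)\|\le B\Delta(\tau).$$
Further, $\|Q(\tau)-Y(\tau)\|\le D(\tau)+B$. Since $r(\tau)$ is bounded, (7) also gives $\|r(\tau)\|^2\le B\Delta(\tau)$. Both $Y(\tau)$ and $w$ lie in $H$. Hence, by (6), there is a constant $B_2$ such that for every $R\ge0$,
$$\begin{aligned}\|Y(\tau+1)-Rw\|^2-\|Y(\tau)-Rw\|^2&=2Y(\tau)\cdot r(\tau)-2R\Delta(\tau)+\|\Pi r(\tau)\|^2\\&\le2\Delta(\tau)\,[B_2(1+D(\tau))-R].\end{aligned}$$
Choose $R=B_2(1+\max_{\tau\le t}D(\tau))$. Then $\|Y(\tau)-Rw\|$ is non-increasing for $\tau\le t$, and so $\|Y(t)\|\le\|Y(0)\|+2R\|w\|$. Therefore
$$\|Q(t)\|\le B\Big(1+\max_{\tau\le t}D(\tau)\Big).$$
Taking expectations and using (19) completes the proof. ∎

## References

[1] M. J. Neely. Stability and capacity regions for discrete time queueing networks. arXiv:1003.3396, 2010.

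[2] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] M. J. Neely. Queue stability and probability 1 convergence via Lyapunov optimization. arXiv:1008.3519, 2010.

[4] C. Courcoubetis and R. Weber. Stability of on-line bin packing with random arrivals and long-run-average constraints. *Probab. Eng. Inform. Sci.*, vol. 4, 1990.

[5] J. Csirik, D. S. Johnson, C. Kenyon, J. B. Orlin, P. W. Shor, and R. R. Weber. On the sum-of-squares algorithm for bin packing. *J. ACM*, vol. 53, 2006.

[6] S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. *Ann. Appl. Probab.*, vol. 11, 2001.

[7] S. P. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems*, vol. 50, 2005.

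[8] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[9] H. Liang, C. Tang, and Y. Xu. Finite-time queue peak laws in stochastic networks: logarithmic scaling after geometric thresholds. arXiv:2606.18218, 2026.

[10] S. Shakkottai and A. L. Stolyar. Scheduling for multiple flows sharing a time-varying channel: the exponential rule. *Amer. Math. Soc. Transl. Ser. 2*, vol. 207, 2002.

[11] A. L. Stolyar. Large deviations of queues sharing a randomly time-varying server. *Queueing Systems*, vol. 59, 2008.

[12] V. J. Venkataramanan and X. Lin. On the queue-overflow probability of wireless systems: a new approach combining large deviations with Lyapunov functions. *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automat. Control*, vol. 56, 2011.

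[14] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, vol. 72, 2012.

[15] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Generalized mean-payoff and energy games. *Proc. FSTTCS*, 2010.

[16] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin. Meet your expectations with guarantees: beyond worst-case synthesis in quantitative games. *Proc. STACS*, 2014.

[17] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.*, vol. 27, 2002.

[18] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[20] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, vol. 14, 1982.

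[21] L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[22] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.
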